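\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\That}{\widehat{T}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{\bf A Short Proof of the Non-asymptotic Rates for\\
Joint Partial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint partial regression estimates a sparse partial correlation matrix together
with the precision matrix. For $n$ sub-Gaussian observations of $p$ features
with $s$ non-zero partial correlations, Erickson and Ryd\'en bound the two
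Frobenius errors by multiples of $\sqrt{s\log(p)/n}$ and
$\sqrt{(s+p)\log(p)/n}$. We give a short proof of these rates. It quotes one
standard bound for sample covariance matrices, and handles both stages of the
method with a single inequality for the lasso objective. The proof needs no
condition on the degrees of the network and covers all $p\leq n$.
\end{abstract}

\noindent{\it Keywords:} Partial correlation, precision matrix, lasso,
sub-Gaussian data.

\section{Introduction}

A partial correlation network records which pairs of variables remain
correlated once the linear effect of all other variables is removed. It can be
estimated by regressing each variable on the rest, but separate regressions
need not fit together into a valid precision matrix. The \emph{joint partial
regression} method of \citet{Erickson25} therefore works in two stages. It
estimates the residual variances with the lasso, and then solves all the
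regressions at once under a semi-definiteness constraint. An error analysis has
to deal with two features of this constraint. It couples the regressions, and
it depends on the first stage, so that the true precision matrix is in general
infeasible. We show that a few lines suffice for each.

\paragraph*{Related work.}
Network estimation by separate lasso regressions is due to
\citet{Meinshausen06}, and \citet{vandeGeer14} analyze the associated residual
variances. \citet{Peng09} and \citet{Khare15} couple the regressions through
symmetry and obtain asymptotic rates. \citet{Kim26} extend the approach of
\citeauthor{Peng09} to matrix-valued Gaussian data, with an error bound that
grows as $s^{3/2}$. For penalized likelihood, \citet{Rothman08} prove the rate
$\sqrt{(s+p)\log(p)/n}$ and remove the term $p$ by passing to the correlation
scale.

The closest work is \citet{Erickson25}, to whom the method and both rates are
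due. Their proof is in a separate supplement that was not available to us, so
we make no step-by-step comparison, and some steps may be common to the two
arguments. We know of no other proof of their theorem.

Several of our ingredients are classical. Lemma~\ref{lem:objective} is a form
of the basic inequality for the lasso \citep{Bickel09}. The optimality identity
in \eqref{eq:kkt} is used by \citet{vandeGeer14}. Pairing the true partial
correlations with estimated scales goes back at least to \citet{Peng09}.
Inequality \eqref{eq:lower} is a restricted eigenvalue bound
\citep{Raskutti10,Rudelson13} in the logarithm-free form associated with
\citet{Kashin77}, and we derive it by the usual union bound over supports
\citep{Baraniuk08}. The exchange of norms in Lemma~\ref{lem:symmetric} is
familiar from proofs of the $4/3$ inequality of \citet{Littlewood30}.

\paragraph*{Contributions.}
\begin{itemize}
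\item We prove the main theorem of \citet{Erickson25} from three short lemmas.
The only result we quote concerns the sample covariance matrix on a fixed
subspace. We need no cone condition, no quoted error bound for the lasso, and
no bound on the smallest singular value of the data matrix.

\item The same argument removes the assumption on the maximum degree, and
relaxes $p/n\leq1-\delta$ to $p\leq n$.

\item For sample sizes below a constant, we make explicit a non-degeneracy
condition that the theorem needs, and show by example that it fails otherwise.
\end{itemize}

\paragraph*{Notation.}
The $j$-th column of a matrix $V$ is $V_j$, and $e_j$ is the $j$-th standard
basis vector. The Frobenius and spectral norms are $\|V\|_\F$ and $\|V\|_\op$,
and $\|V\|_1=\sum_{k,j}|V_{kj}|$. Functions of matrices apply to vectors,
viewed as matrices with one column. The relation $\Omega\succeq0$ means that
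$\Omega$ is symmetric and positive semi-definite.

\section{The precision matrix and partial correlation}

Let $Z$ be a mean-zero random vector in $\reals^p$ with covariance matrix
$\Sigma^\star$ and precision matrix $\Omega^\star=(\Sigma^\star)^{-1}$. Put
$\tau_j=(\Omega^\star_{jj})^{-1/2}$ and $T=\diag(\tau_1,\dots,\tau_p)$. The
\emph{partial correlation matrix} is $Q^\star=-T\Omega^\star T$. We collect the
regression coefficients in
\[
    B^\star=\Omega^\star T^2=-T^{-1}Q^\star T.
\]
This matrix has unit diagonal, and its columns satisfy
\begin{equation}\label{eq:population}
    \Sigma^\star B^\star_j=\tau_j^2e_j,
    \qquad (B^\star_j)^\top\Sigma^\star B^\star_j=\tau_j^2.
\end{equation}
Thus $Z^\top B_j^\star$ is the residual from regressing the $j$-th component of
$Z$ on the others, and $\tau_j^2$ is its variance.

Node $j$ of the network has neighborhood
$N_j=\{k\neq j\colon\Omega^\star_{kj}\neq0\}$ and degree $d_j=|N_j|$. The
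number of edges is $s$, so that $\sum_jd_j=2s$.

\section{Joint partial regression}

Given a data matrix $X\in\reals^{n\times p}$ and a parameter $\lambda>0$, put
$A=X/\sqrt n$ and
\[
    f(B)=\tfrac12\|AB\|_\F^2+\lambda\|B\|_1.
\]
The first stage of the method computes, for $j=1,\dots,p$,
\[
    \hat b_j\in\operatorname*{argmin}_{b\in\reals^p,\ e_j^\top b=1}f(b),
    \qquad \hat\tau_j=\|A\hat b_j\|_2.
\]
With $\That=\diag(\hat\tau_1,\dots,\hat\tau_p)$, the second stage finds a
solution $\widehat\Omega$ of
\begin{equation}\label{eq:program}
    \begin{array}{ll}
    \text{minimize}   & f(\Omega\That^2)\\
    \text{subject to} & \Omega\succeq0,\quad
        \Omega_{jj}=1/\hat\tau_j^2,\quad j=1,\dots,p,
    \end{array}
\end{equation}
and sets $\widehat Q=-\That\widehat\Omega\That$. The method is well defined
when all $\hat\tau_j>0$, since the feasible set is then non-empty and compact.

This is the algorithm of \citet{Erickson25} in different notation. Indeed, let
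$X_{\setminus j}$ be $X$ without its $j$-th column. If $b$ has a one in
position $j$ and the entries of $-\theta$ elsewhere, then
\[
    f(b)=\frac1{2n}\|X_j-X_{\setminus j}\theta\|_2^2+\lambda\|\theta\|_1+\lambda.
\]
Since $f$ is additive over columns, both objectives differ from theirs by a
constant.

\section{Theoretical results}

We work under three assumptions. The first concerns the dimension.

\begin{assumption}\label{as:dimension}
We have $2\leq p\leq n$.
\end{assumption}

In its place, \citet{Erickson25} require $p/n\leq1-\delta$ and
$\max_jd_j\sqrt{\log(p)/n}\leq M$ for constants $\delta,M>0$. They note that
the second condition can be dropped for Gaussian data.

The other two assumptions are theirs. The sub-Gaussian norm $\|Z\|_{\psi_2}$ is
the infimum of the $t>0$ such that $\E\exp((z^\top Z)^2/t^2)\leq2$ for all unit
vectors $z$.

\begin{assumption}\label{as:subgaussian}
The rows of $X$ are independent copies of the mean-zero vector $Z$, and
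$\|Z\|_{\psi_2}\leq K$.
\end{assumption}

\begin{assumption}\label{as:eigenvalues}
All eigenvalues of $\Omega^\star$ lie in $[1/\kappa,\kappa]$, where $\kappa>1$.
\end{assumption}

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:dimension}--\ref{as:eigenvalues} there are positive
constants $c$, $n_0$, $C_1$ and $C_2$, depending only on $K$ and $\kappa$, for
which the following holds with $\lambda=c\sqrt{\log(p)/n}$. If $n\geq n_0$,
then with probability at least $1-4/p$ the method is well defined and every
output satisfies
\begin{align}
    \|\widehat Q-Q^\star\|_\F&\leq C_1\sqrt{\frac{s\log p}{n}},\label{eq:Q}\\
    \|\widehat\Omega-\Omega^\star\|_\F&\leq
        C_2\sqrt{\frac{(s+p)\log p}{n}}.\label{eq:Omega}
\end{align}
If $n<n_0$ and $\sigma>0$ satisfies $\prob(\min_j\|X_j\|_2<\sigma)\leq2/p$,
the same holds with probability at least $1-6/p$, with $C_1$ and $C_2$
depending also on $\sigma$.
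\end{thm}

Theorem 4.1 of \citet{Erickson25} asserts \eqref{eq:Q} and \eqref{eq:Omega}
with probability $1-6/p$, without distinguishing small $n$. It presupposes that
the method has an output, which requires every column of $X$ to be non-zero. If
this holds almost surely, then a suitable $\sigma$ exists. Only finitely many
pairs $(n,p)$ have $n<n_0$, so one $\sigma$ serves a whole family of such
models indexed by $(n,p)$, and we recover their statement for every $n$. For
Gaussian data, $\prob(|X_{1j}|<\sigma)\leq\sigma\sqrt\kappa$, so one can always
take $\sigma=1/(n_0^2\sqrt\kappa)$.

Some proviso for small $n$ is unavoidable. Take $n=8$ and $p=7$, and let the
entries of $X$ be independent, equal to $\pm10$ with probability $1/200$ each
and to zero otherwise. Then $\Sigma^\star=I$ and all the original assumptions
hold. Yet with probability $0.99^8>6/7$ we have $X_1=0$, so that
$\hat\tau_1=0$ and there is no output. Adding a small Gaussian noise makes the
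method well defined, but $\widehat\Omega_{11}\geq n/\|X_1\|_2^2$ is then
arbitrarily large with probability above $6/7$. Hence $C_2$ cannot depend on
$K$ and $\kappa$ alone in this range.

\section{Proof of theoretical results}

We write $a\lesssim b$ if $a\leq Cb$ for a constant $C$ depending only on $K$
and $\kappa$. In \S\ref{ssec:proof} it may also depend on $\sigma$ when
$n<n_0$. Assumption~\ref{as:eigenvalues} and \eqref{eq:population} give
\[
    1/\kappa\leq\tau_j^2\leq\kappa,\qquad
    \|B^\star_j\|_2\leq\kappa,\qquad
    \|Q^\star_j\|_2\leq\|Q^\star\|_\op\leq\kappa^2.
\]

\subsection{Concentration}

We quote the following bound \citep[Theorem 5.39 and Remark
5.40]{Vershynin12}. Consider $n$ i.i.d.\ vectors in $\reals^m$ with
sub-Gaussian norm at most $K$, let $u\geq0$, and put
$\epsilon=\sqrt{(m+u)/n}$. With probability at least $1-2e^{-u}$, their sample
second moment matrix is within $C_K\max(\epsilon,\epsilon^2)$ of its mean in
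spectral norm, where $C_K$ depends only on $K$.

Let $S=A^\top A$, and apply this to the projections of the rows of $X$ onto a
fixed subspace $\mathcal V$. If $\dim\mathcal V\leq u\leq3n$, then with
probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:subspace}
    |v^\top(S-\Sigma^\star)w|\leq C_0\sqrt{u/n}\,\|v\|_2\|w\|_2
    \quad\text{for all }v,w\in\mathcal V,
\end{equation}
where $C_0\geq1$ depends only on $K$. We fix $c=4C_0\kappa^2$, which ensures
that $\lambda\geq1/\sqrt n$.

\begin{lem}\label{lem:event}
There is a constant $L\geq1$, depending only on $K$ and $\kappa$, such that
with probability at least $1-4/p$, for all $j$ and all $v\in\reals^p$,
\begin{gather}
    \|(S-\Sigma^\star)B_j^\star\|_\infty\leq\lambda/2,\qquad
    \bigl|\|AB_j^\star\|_2^2-\tau_j^2\bigr|\leq\lambda/2,\label{eq:noise}\\
    \|Av\|_2\leq L\|v\|_2,\label{eq:upper}\\
    \|v\|_2\leq L\|Av\|_2+L\|v\|_1/\sqrt n.\label{eq:lower}
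\end{gather}
\end{lem}

\begin{proof}
For \eqref{eq:noise}, use \eqref{eq:subspace} with $u=3\log p$ on the $p^2$
subspaces $\operatorname{span}(B_j^\star,e_k)$. The total failure probability
is at most $2/p$. For \eqref{eq:upper}, take $\mathcal V=\reals^p$ and $u=n$.
This gives $\|A\|_\op^2\leq\kappa+C_0$, with failure probability at most
$2e^{-n}\leq1/p$.

For \eqref{eq:lower}, put $\gamma=(2\kappa C_0)^{-2}$ and choose
$\beta\in(0,\gamma)$ with $\beta\log(e/\beta)\leq\gamma/2$. The number of
coordinate subspaces of dimension at most $\beta n$ is at most
$\beta^{-\beta n}(1+\beta)^p\leq e^{\gamma n/2}$. Use \eqref{eq:subspace} with
$u=\gamma n$ on each of them. Except with probability $2e^{-\gamma n/2}$, every
$w$ with at most $\beta n$ non-zero entries then satisfies
$\|w\|_2^2\leq2\kappa\|Aw\|_2^2$. Write $v=w+r$, where $w$ keeps the entries of
$v$ that exceed $\|v\|_1/(\beta n)$ in absolute value. There are at most
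$\beta n$ of these, and
$\|r\|_2^2\leq\|r\|_\infty\|r\|_1\leq\|v\|_1^2/(\beta n)$. Hence
\[
    \|v\|_2\leq\sqrt{2\kappa}\,\bigl(\|Av\|_2+\|A\|_\op\|r\|_2\bigr)+\|r\|_2
    \lesssim\|Av\|_2+\|v\|_1/\sqrt n.
\]
Finally, $2e^{-\gamma n/2}\leq1/n\leq1/p$ once $n$ exceeds a constant $n_1$.
For $n\leq n_1$, \eqref{eq:lower} holds trivially if $L\geq\sqrt{n_1}$.
\end{proof}

The rest of the argument is deterministic, and assumes
\eqref{eq:noise}--\eqref{eq:lower}.

\subsection{Two deterministic inequalities}

We measure errors by
\[
    h(V)=\|AV\|_\F^2+\lambda\|V\|_1.
\]
Like $f$, this function is additive over columns, and
$h(V-W)\leq2h(V)+2h(W)$. The first inequality compares $h$ with the excess of
the objective over its value at the truth.

\begin{lem}\label{lem:objective}
There is a constant $C$, depending only on $K$ and $\kappa$, such that for
every $j$ and every $v\in\reals^p$ with $v_j=0$,
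\[
    \tfrac14h(v)-C\lambda^2d_j\leq f(B_j^\star+v)-f(B_j^\star)\leq2h(v).
\]
\end{lem}

\begin{proof}
The difference in the middle equals
\[
    \tfrac12\|Av\|_2^2+v^\top SB_j^\star
    +\lambda\bigl(\|B_j^\star+v\|_1-\|B_j^\star\|_1\bigr).
\]
Since $v^\top\Sigma^\star B_j^\star=0$ by \eqref{eq:population}, we have
$|v^\top SB_j^\star|\leq\lambda\|v\|_1/2$ by \eqref{eq:noise}. The upper bound
follows from the triangle inequality.

For the lower bound, $|a+t|-|a|\geq|t|-2\min(|a|,|t|)$ shows that the
difference is at least $h(v)/2-2\lambda m$, where
\[
    m=\sum_{k\in N_j}\min(|B^\star_{kj}|,|v_k|)
    \leq\sqrt{d_j}\,\min(\kappa,\|v\|_2).
\]
By \eqref{eq:lower} and $\lambda\geq1/\sqrt n$ we have
$\|v\|_2\leq L\sqrt{h(v)}+Lh(v)$. Considering $h(v)\leq1$ and $h(v)>1$
separately gives $\min(\kappa,\|v\|_2)\lesssim\sqrt{h(v)}$. Thus
$m\lesssim\sqrt{d_jh(v)}$, and $2\lambda m\leq h(v)/4+C\lambda^2d_j$ by the
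inequality of arithmetic and geometric means.
\end{proof}

The second inequality passes from $h$ to the Frobenius norm. We cannot simply
invert $S$, even under the original assumptions. For example, if $p=n/2$ and
$Z$ is a standard Gaussian vector times an independent
$\mathrm{Bernoulli}(1/4)$ variable, then $S$ is singular with high probability.
We use symmetry instead, which lets us apply \eqref{eq:lower} twice.

\begin{lem}\label{lem:symmetric}
Every symmetric $\Delta\in\reals^{p\times p}$ satisfies
$\|\Delta\|_\F\lesssim\|A\Delta\|_\F+\|\Delta\|_1/n$.
\end{lem}

\begin{proof}
Applying \eqref{eq:lower} to each column gives
\[
    \|\Delta\|_\F\leq L\|A\Delta\|_\F
    +\frac L{\sqrt n}\Bigl(\sum_j\|\Delta_j\|_1^2\Bigr)^{1/2}.
\]
By Minkowski's inequality, symmetry, and \eqref{eq:lower} again,
\[
    \Bigl(\sum_j\|\Delta_j\|_1^2\Bigr)^{1/2}
    \leq\sum_k\Bigl(\sum_j\Delta_{kj}^2\Bigr)^{1/2}
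    =\sum_k\|\Delta_k\|_2
    \leq L\sqrt p\,\|A\Delta\|_\F+\frac L{\sqrt n}\|\Delta\|_1.
\]
Substitute this in the first bound and use $p\leq n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof}

\paragraph*{Residual variances.}
Since $f(\hat b_j)\leq f(B_j^\star)$, Lemma~\ref{lem:objective} gives
$h(\hat b_j-B_j^\star)\lesssim\lambda^2d_j$. Together with \eqref{eq:noise},
this yields
\begin{equation}\label{eq:tau}
    |\hat\tau_j-\tau_j|
    \leq\|A(\hat b_j-B_j^\star)\|_2+\bigl|\|AB_j^\star\|_2-\tau_j\bigr|
    \lesssim\lambda\sqrt{d_j+1}.
\end{equation}
We also need $1\lesssim\hat\tau_j\lesssim1$. Write $\hat b_j=e_j+w$. The
derivative of $t\mapsto f(e_j+tw)$ vanishes at $t=1$, that is,
$\langle A\hat b_j,Aw\rangle+\lambda\|w\|_1=0$. Therefore
\begin{equation}\label{eq:kkt}
    \hat\tau_j^2+\lambda\|w\|_1=\langle A\hat b_j,Ae_j\rangle\leq L\hat\tau_j,
\end{equation}
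so $\hat\tau_j\leq L$ and $\|w\|_1\leq L\sqrt n\,\hat\tau_j$. By
\eqref{eq:lower},
\[
    1\leq\|\hat b_j\|_2\leq(L+L^2)\hat\tau_j+L/\sqrt n,
\]
which gives $\hat\tau_j\gtrsim1$ for $n\geq n_0:=4L^2$. For $n<n_0$ we discard
the event $\min_j\|X_j\|_2<\sigma$, of probability at most $2/p$, and use
instead
\[
    \sigma/\sqrt n\leq\|Ae_j\|_2\leq\hat\tau_j+L\|w\|_1
    \leq(1+L^2\sqrt n)\hat\tau_j.
\]
In both cases $1\lesssim\hat\tau_j\lesssim1$, and the method is well defined.

\paragraph*{A feasible point.}
The matrix $\widetilde\Omega=-\That^{-1}Q^\star\That^{-1}$ is feasible for
\eqref{eq:program}, because $-Q^\star\succeq0$ has unit diagonal. Its
regression coefficients have error $U=\widetilde\Omega\That^2-B^\star$, with
entries
\[
    U_{kj}=\Bigl(\frac{\tau_j}{\tau_k}
        -\frac{\hat\tau_j}{\hat\tau_k}\Bigr)Q^\star_{kj}.
\]
These vanish unless $k\in N_j$. In that case $d_j,d_k\geq1$, so \eqref{eq:tau}
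gives $|U_{kj}|\lesssim\lambda(\sqrt{d_j}+\sqrt{d_k})|Q^\star_{kj}|$. By the
symmetry of $Q^\star$ and the Cauchy--Schwarz inequality,
\begin{align*}
    \|U\|_\F^2&\lesssim\lambda^2\sum_jd_j\|Q_j^\star\|_2^2\lesssim\lambda^2s,\\
    \|U\|_1&\lesssim\lambda\sum_j\sqrt{d_j}\sum_{k\in N_j}|Q^\star_{kj}|
        \leq\lambda\sum_jd_j\|Q_j^\star\|_2\lesssim\lambda s.
\end{align*}
Hence $h(U)\lesssim\lambda^2s$ by \eqref{eq:upper}.

\paragraph*{Partial correlation matrix.}
Let $V=\widehat\Omega\That^2-B^\star$. Both $U$ and $V$ have zero diagonal.
Summing Lemma~\ref{lem:objective} over the columns and using the optimality of
$\widehat\Omega$, we get
\[
    \tfrac14h(V)-2C\lambda^2s\leq f(B^\star+V)-f(B^\star)
    \leq f(B^\star+U)-f(B^\star)\leq2h(U).
\]
Thus $h(V)\lesssim\lambda^2s$. The symmetric matrix
$\Delta=\widehat\Omega-\widetilde\Omega=(V-U)\That^{-2}$ is obtained from $V-U$
by scaling each column by a bounded factor, so $h(\Delta)\lesssim\lambda^2s$ as
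well. Lemma~\ref{lem:symmetric} and $\sqrt s\leq p\leq n$ now give
\[
    \|\Delta\|_\F\lesssim\lambda\sqrt s+\lambda s/n\leq2\lambda\sqrt s.
\]
Since $\widehat Q-Q^\star=-\That\Delta\That$, this proves \eqref{eq:Q}.

\paragraph*{Precision matrix.}
Put $D=\That^{-1}-T^{-1}$. By \eqref{eq:tau} we have
$\|D\|_\F\lesssim\lambda\sqrt{2s+p}$. In the identity
\[
    \widehat\Omega-\Omega^\star=\Delta-DQ^\star\That^{-1}-T^{-1}Q^\star D,
\]
the matrices $Q^\star$, $T^{-1}$ and $\That^{-1}$ have bounded spectral norm.
Hence $\|\widehat\Omega-\Omega^\star\|_\F\lesssim\lambda\sqrt{s+p}$, which is
\eqref{eq:Omega}. \qed

\section{Discussion}

The proof shows why the partial correlation rate involves neither the term $p$
nor the maximum degree. An error in $\hat\tau_j$ affects the regression
coefficients of the feasible point only along the edges at node $j$. Its cost
in the objective is of order $\lambda^2d_j$, which the lasso at that node pays
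in any case.

The semi-definiteness constraint enters the error bounds only through two
facts: feasible matrices are symmetric, and $\widetilde\Omega$ is feasible.
Theorem~\ref{thm:main} therefore also holds when $\Omega\succeq0$ is relaxed to
symmetry, the variant of \citet{Erickson25} that needs no eigenvalue
decompositions. The assumption $p\leq n$ is used in Lemmas~\ref{lem:event} and
\ref{lem:symmetric} and in the bound on $\|\Delta\|_\F$, and we make no claim
for $p>n$.

\end{document}
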